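# LAST-ITERATE RATES FOR THE INEXACT PROXIMAL DECOMPOSITION METHOD WHEN THE INDUCED DISTANCE IS QUADRATIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa Quiroz, Sarmiento and Oliveira proved that their inexact decomposition algorithm with proximal distances converges on monotone variational inequalities with separable structure, and asked for its rate. Assuming that a primal–dual solution exists, we first obtain convergence with longer steps and a weaker error condition. We then bound the residual of the last iterate when the induced distance is quadratic, the errors are summable and $O(1/k)$, and the steps converge or satisfy an explicit bound on their spread. For distances built face by face on a polyhedron, including the logarithmic-quadratic and second order homogeneous ones, the residual is $o(k^{-1/2})$. On arbitrary convex sets and without that structure, it is $O(k^{-1/4})$. Each exponent is the best dimension-free exponent for its class.

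**Mathematics Subject Classification.** 90C33, 65K15, 47H05.

## 1. Introduction

Consider a maximal monotone operator $T$ on $\mathbb R^{n_1}\times\mathbb R^{n_2}$, nonempty open convex sets $\mathsf C\subset\mathbb R^{n_1}$ and $\mathsf K\subset\mathbb R^{n_2}$, and a coupling constraint $Ax+Bz=b$. Write $u=(x,z)$, $U=\mathsf C\times\mathsf K$ and $M=[A\ B]$. In primal–dual form, the variational inequality with separable structure asks for $w^*=(u^*,y^*)$ and $g^*\in T(u^*)$ with

$$u^*\in\bar U,\qquad Mu^*=b,\qquad \langle g^*+M^Ty^*,c-u^*\rangle\ge0\quad\forall c\in\bar U. \tag{1.1}$$

Papa Quiroz, Sarmiento and Oliveira [20] solve (1.1) by the Proximal Decomposition Algorithm with Proximal Distances (PDAPD). It extends the methods of Chen and Teboulle [12] and of Auslender and Teboulle [1] to the proximal distances of [2]. Their main result, Theorem 4.6 of [20], is global convergence. They leave the rate as an open problem.

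Last-iterate residual bounds of order $k^{-1/2}$ are known for the Euclidean proximal point method [8, 14] and for projected extragradient methods [10]. Some interior proximal steps can be viewed as inexact Euclidean steps (cf. [9]), but the pointwise estimates of Monteiro and Svaiter [19] for inexact steps concern the best iterate. For alternating direction methods with the logarithmic-quadratic kernel, ergodic and nonergodic estimates appear in [4, 11]. Those works treat a different algorithm, on convex programs, with that one kernel.

We strengthen the theorem of [20] without changing the algorithm. Theorem 4.3 removes the assumption of open domains and the error condition that involves the iterates. It also enlarges the step bound by a factor of at least $\sqrt2$. This part uses standard arguments.

The main contribution is the rate, which requires three further assumptions:

- the induced distance is quadratic;
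- the summable errors are also $O(1/k)$;
- the steps converge, or satisfy (5.5) or (5.7) according to the theorem.

Under these assumptions, the residual is $o(k^{-1/2})$ for the *facewise* distances of Definition 2.3 (Theorem 5.3). This class contains the distance used in [1], and the exponent does not depend on the constant $\gamma$ of the distance. For all other distances with a quadratic induced distance, on any convex sets, the residual is $O(k^{-1/4})$, with a larger explicit exponent for constant steps (Theorem 5.5).

The gap between the two classes is real. Already for exact iterations, the second class admits no dimension-free $k^{-1/2}$ bound for any fixed $\gamma<1$. Its worst-case exponent tends to $1/4$ as $\gamma\to0$ (Theorem 6.3).

Sections 2 and 3 describe the distances and the algorithm. Section 4 proves convergence, Section 5 the rates, and Section 6 the lower bounds. Section 7 lists what remains open.

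## 2. Basic definitions

For a positive semidefinite matrix $G$, put $\langle v,v'\rangle_G=\langle Gv,v'\rangle$ and $\|v\|_G^2=\langle v,v\rangle_G$. The normal cone and the projection of $\bar U$ are $\mathcal N_{\bar U}$ and $P_{\bar U}$. We write $t_\pm=\max\{\pm t,0\}$, and $\Delta v^k=v^k-v^{k-1}$ for any sequence.

**Definition 2.1** ([2]). A function $d_0$ with values in $[0,+\infty]$ is a *proximal distance* on $\mathsf C$ if the following hold for each $a\in\mathsf C$. The function $d_0(\cdot,a)$ is closed, convex, coercive and $C^1$ on $\mathsf C$. Its domain lies in $\bar{\mathsf C}$, its subdifferential has domain $\mathsf C$, and $d_0(a,a)=0$.

**Definition 2.2.** A function $H_0:\bar{\mathsf C}\times\bar{\mathsf C}\to[0,\infty)$ is *induced* by $d_0$, with constant $\gamma\in(0,1]$, if each $H_0(c,\cdot)$ is continuous and vanishes at $c$, and

$$\langle c-x,\nabla_1d_0(x,a)\rangle\le H_0(c,a)-H_0(c,x)-\gamma H_0(x,a)\qquad(a,x\in\mathsf C,\ c\in\bar{\mathsf C}).$$

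These are conditions (Iiii), (Ivii) and (Iviii) of [20]. We take the limit in (Iviii) to be finite, as the passage to (4.17) in [20] requires.

Fix such pairs $(d_0,H_0)$ on $\mathsf C$ and $(d_0',H_0')$ on $\mathsf K$, with constants $\gamma,\gamma'$, and fix $\mu,\mu'>0$. Let $S_0=\operatorname{diag}(\mu I,\mu'I)$. For $u=(x,z)$ and $a=(a_1,a_2)$, the regularized distances of [20] are

$$D(u,a)=d_0(x,a_1)+d_0'(z,a_2)+\tfrac12\|u-a\|_{S_0}^2,$$
$$\mathcal H(u,a)=H_0(x,a_1)+H_0'(z,a_2)+\tfrac12\|u-a\|_{S_0}^2 .$$

Throughout, $S$ is a positive definite matrix such that, for $a,u\in U$ and $c\in\bar U$,

$$\langle c-u,\nabla_1D(u,a)\rangle\le\mathcal H(c,a)-\mathcal H(c,u)-\tfrac12\|u-a\|_S^2,\qquad \mathcal H(c,a)\ge\tfrac12\|c-a\|_S^2. \tag{2.1}$$

The choice $S=S_0$ is always possible, by the three-point identity for $\|\cdot\|_{S_0}^2$.

**Definition 2.3.** (i) The induced distance is *quadratic* if $\mathcal H(c,a)=\frac12\|c-a\|_Q^2$ for a symmetric matrix $Q$. In that case put $\Xi(u,a)=Q(u-a)-\nabla_1D(u,a)$. Then (2.1) says that $Q\succeq S$ and

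$$\langle\Xi(u,a),u-c\rangle\le\tfrac12\|u-a\|_{Q-S}^2\qquad\forall c\in\bar U. \tag{2.2}$$

(ii) The distance $D$ is *facewise* if, in addition, $U=\{u:s_j(u)>0\ \forall j\}$ for a finite, possibly empty, family of affine functions $s_j$ with gradients $E_j$, and there are $\beta_j>0$ such that

$$\Xi(u,a)=\sum_j\xi_j(u,a)E_j,\qquad 0\le\xi_j(u,a)\le\beta_j\frac{(s_j(u)-s_j(a))^2}{s_j(u)},\qquad Q-S=2\sum_j\beta_jE_jE_j^T. \tag{2.3}$$

**Remark 2.4.** The usual examples with a quadratic induced distance are facewise.

– Let $U$ be an orthant and $D(u,a)=\sum_jd_j(u_j,a_j)$, where $d_j$ induces $\frac{q_j}2(c_j-a_j)^2$ with constant $\gamma_j<1$. In the scalar version of (2.2), let $c_j\to\infty$, and then take $c_j=0$. This gives (2.3) with $\beta_j=(1-\gamma_j)q_j/2$. The regularized second order homogeneous distances of [2, 3] are of this kind.

– The logarithmic-quadratic kernel $\ell(t,s)=st-s^2-s^2\log(t/s)$ satisfies

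$$\partial_t\ell(t,s)=(t-s)-(t-s)^2/t. \tag{2.4}$$

On a product of polyhedra take $D(u,a)=\frac\nu2\|u-a\|^2+\beta\sum_j\ell(s_j(u),s_j(a))$, with $W=\beta\sum_jE_jE_j^T\prec\nu I$. This distance is facewise, with $Q=\nu I+W$ and $S=\nu I-W$.

## 3. The algorithm PDAPD

**Assumptions $\mathcal A$.**

$(\mathcal A_1)$ Problem (1.1) has a solution.

$(\mathcal A_2)$ $\operatorname{dom}T\cap U\neq\emptyset$.

**Remark 3.1.** Assumption $(\mathcal A_1)$ includes the existence of a multiplier, which the proof in [20] also uses.

We use Rockafellar's theorem [21]: the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. Hence

$$\mathcal T(u,y)=\big(T(u)+\mathcal N_{\bar U}(u)+M^Ty,\ b-Mu\big)$$

is maximal monotone. Its zeros are the solutions of (1.1).

**(PDAPD) Algorithm** [20]. Choose $w^0=(u^0,y^0)$ with $u^0\in U$, and steps $\lambda_k>0$. For $k\ge1$:

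**Step 1.** Set $p^k=y^{k-1}+\lambda_k(Mu^{k-1}-b)$.

**Step 2.** Find $u^k\in U$ and $g^k\in T(u^k)$ such that, with an error $e^k$,
$$g^k+M^Tp^k+\lambda_k^{-1}\nabla_1D(u^k,u^{k-1})=e^k. \tag{3.1}$$

**Step 3.** Set $y^k=y^{k-1}+\lambda_k(Mu^k-b)$ and $w^k=(u^k,y^k)$.

With $r^k=Mu^k-b$, Steps 1 and 3 give

$$\Delta y^k=\lambda_kr^k,\qquad y^k-p^k=\lambda_kM\Delta u^k. \tag{3.2}$$

**Proposition 3.2.** *Under $(\mathcal A_2)$, equation (3.1) has a unique solution $(u^k,g^k)$ for every $e^k$.*

*Proof.* The operator $T+\lambda_k^{-1}\partial_1D(\cdot,u^{k-1})$ is maximal monotone by the sum theorem, and its domain lies in $U$. It is strongly monotone, so it takes every value at exactly one point. □

## 4. Global convergence

**Assumptions $\mathcal B$.**

$(\mathcal B_1)$ $0<\underline\lambda\le\lambda_k\le\bar\lambda$ for all $k$, and $\bar\lambda^2M^TM\prec S$.

$(\mathcal B_2)$ $\sum_k\|e^k\|<\infty$.

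**Remark 4.1.** The step condition in [20] is $\bar\lambda<\min\{\sqrt{\gamma\mu}/(2\|A\|),\sqrt{\gamma'\mu'}/(2\|B\|)\}$. It implies $\bar\lambda^2M^TM\preceq\frac{\gamma+\gamma'}4S_0$. So $(\mathcal B_1)$ enlarges the bound by a factor of at least $2/\sqrt{\gamma+\gamma'}\ge\sqrt2$. For convex programs with Euclidean distances and a constant step, $(\mathcal B_1)$ is known [5] and can be relaxed further [18].

We do not assume that the series $\sum\langle x^k,e_1^k\rangle$ and $\sum\langle z^k,e_2^k\rangle$ of [20] converge. Kaplan and Tichatschke [15] removed conditions of this type for generalized proximal point methods.

Put $\hat H(w,w')=\mathcal H(u,u')+\frac12\|y-y'\|^2$.

**Proposition 4.2.** *Under $(\mathcal B_1)$ there is $c_0>0$ such that, for all $w=(u,y)$, $v\in\mathcal T(w)$ and $k\ge1$,*

$$\hat H(w,w^k)+c_0\|\Delta w^k\|^2\le\hat H(w,w^{k-1})+\lambda_k\langle v,w-(u^k,p^k)\rangle+\lambda_k\langle e^k,u^k-u\rangle. \tag{4.1}$$

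*Proof.* By (3.1) and (2.1),

$$\lambda_k\langle g^k+M^Tp^k-e^k,u^k-u\rangle\le\mathcal H(u,u^{k-1})-\mathcal H(u,u^k)-\tfrac12\|\Delta u^k\|_S^2 .$$

By (3.2), expanding the squares gives

$$\lambda_k\langle b-Mu^k,p^k-y\rangle=\tfrac12\|y-y^{k-1}\|^2-\tfrac12\|y-y^k\|^2-\tfrac12\|p^k-y^{k-1}\|^2+\tfrac12\lambda_k^2\|M\Delta u^k\|^2 .$$

Add these relations. Since $(g^k+M^Tp^k,b-Mu^k)\in\mathcal T(u^k,p^k)$, monotonicity yields (4.1) with

$$\tfrac12\|\Delta u^k\|^2_{S-\lambda_k^2M^TM}+\tfrac12\|p^k-y^{k-1}\|^2$$

in place of $c_0\|\Delta w^k\|^2$. This quantity dominates a fixed multiple of $\|\Delta w^k\|^2$, by $(\mathcal B_1)$ and $\Delta y^k=p^k-y^{k-1}+\lambda_kM\Delta u^k$. □

**Theorem 4.3.** *Under Assumptions $\mathcal A$ and $\mathcal B$, the sequence $\{w^k\}$ converges to a solution of (1.1).*

*Proof.* Let $w^*$ be a solution and $h_k=\hat H(w^*,w^k)$. Take $v=0$ in (4.1) and use (2.1). For a constant $C$ we get

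$$h_k+c_0\|\Delta w^k\|^2\le h_{k-1}+C\|e^k\|\sqrt{h_k}.$$

Thus $\sqrt{h_k}\le\sqrt{h_{k-1}}+C\|e^k\|$, so $\{h_k\}$ converges. Summing and enlarging $C$ gives

$$\sup_k\|w^k-w^*\|^2+\sum_k\|\Delta w^k\|^2\le C\Big(\sqrt{h_0}+\sum_k\|e^k\|\Big)^2. \tag{4.2}$$

Let $w^k\to\bar w$ along a subsequence. By (4.2) and (3.2), $w^{k-1}$ and $(u^k,p^k)$ have the same limit along it. Divide (4.1) by $\lambda_k$ and use the continuity of $\hat H(w,\cdot)$. This gives $\langle v,w-\bar w\rangle\ge0$ whenever $v\in\mathcal T(w)$, so $0\in\mathcal T(\bar w)$ by maximality.

Now take $w^*=\bar w$. The convergent sequence $\{h_k\}$ tends to zero along the subsequence. Hence $h_k\to0$, and $w^k\to\bar w$ by (2.1). □

## 5. Rate of convergence of the last iterate

In this section we assume $\mathcal A$, $\mathcal B$ and the following.

**Assumptions $\mathcal C$.**

$(\mathcal C_1)$ The induced distance is quadratic.

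$(\mathcal C_2)$ $\sup_kk\|e^k\|<\infty$.

We measure accuracy by the natural residual

$$\operatorname{res}_k=\|u^k-P_{\bar U}(u^k-g^k-M^Ty^k)\|+\|Mu^k-b\|.$$

It vanishes exactly when $(w^k,g^k)$ solves (1.1). Fix a solution $w^*$ and put

$$R=\|w^0-w^*\|+\sum_k\|e^k\|+\sup_kk\|e^k\|,\qquad\rho=\bar\lambda/\underline\lambda .$$

The letter $C$ denotes constants that depend only on $\underline\lambda$, $\bar\lambda$, $\|M\|$, $\|Q\|$ and the least eigenvalue of $S-\bar\lambda^2M^TM$. In Theorem 5.3 they may also depend on the least eigenvalue of the matrix in (5.5). They do not depend on $T$, on $U$ or on the dimensions. The left side of (4.2) is at most $CR^2$.

Let $G_k=Q-\lambda_k^2M^TM$ and $\Xi^k=\Xi(u^k,u^{k-1})$. By (3.2), equation (3.1) becomes

$$g^k+M^Ty^k+\lambda_k^{-1}G_k\Delta u^k=\lambda_k^{-1}\Xi^k+e^k. \tag{5.1}$$

**Lemma 5.1.** $\operatorname{res}_k\le C(\|\Delta w^k\|+\|e^k\|)$.

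*Proof.* Let $c=P_{\bar U}(u^k-g^k-M^Ty^k)$. The projection inequality, (5.1) and (2.2) give

$$\|u^k-c\|^2\le\langle g^k+M^Ty^k,u^k-c\rangle\le C(\|\Delta u^k\|+\|e^k\|)\|u^k-c\|+C\|\Delta u^k\|^2 .$$

This bounds the first term of $\operatorname{res}_k$. The second term equals $\|\Delta y^k\|/\lambda_k$. □

For facewise distances we control each barrier term by second differences of the corresponding slack. The next lemma is a discrete relative of the inequality $\int\dot s^4/s^2\le9\int\ddot s^2$ for positive periodic functions (cf. [17]).

**Lemma 5.2.** *Let $s_k>0$, $v_k=(s_k-s_{k-1})/\lambda_k$ and $0\le\zeta_k\le\lambda_kv_k^2/s_k$. Then, for $1\le i<N$,*

$$\sum_{k=i+1}^N(\zeta_k-\zeta_{k-1})v_k\le\rho\Big[\sum_{k=i+1}^N(v_k-v_{k-1})^2+v_N^2+\tfrac32v_i^2\Big]. \tag{5.2}$$

*Proof.* We first show that, for $t\le1$ and $\tau\in\mathbb R$,

$$t^2(t-\tau)_+\le(t-\tau)^2+\frac{t^3}{3(1+t_-)}-\frac{\tau^3}{3(1+\tau_+)}. \tag{5.3}$$

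Put $h=|t-\tau|$. If $\tau\le t$, the right side is at least

$$h^2+(t^3-\tau^3)/3=t^2h+(1-t)h^2+h^3/3\ge t^2h .$$

If $t\le0\le\tau$, it is at least $h^2-(t^2+\tau^2)/3\ge0$. In the remaining case, $t<\tau$ and the two numbers have the same sign. With $a=\min\{|t|,|\tau|\}$, inequality (5.3) then follows from

$$(1+a+h)(a^3+3h^2)\ge a^3+(a^4+3h^2)+3ah^2+3h^3\ge(a+h)^3,$$

where we used $a^4+3h^2\ge3a^2h$.

Now define

$$\varphi_k=\frac{\bar\lambda\,v_k^3}{3\max\{s_k,s_{k-1}\}} .$$

Since $\lambda_k|v_k|\le\max\{s_k,s_{k-1}\}$, we have $|\varphi_k|\le\rho v_k^2/3$. Take $t=\underline\lambda v_k/s_k\le1$ and $\tau=\underline\lambda v_{k+1}/s_k$. Then $\max\{s_k,s_{k-1}\}\ge s_k(1+t_-)$, with equality if $t\ge0$. Likewise $\max\{s_{k+1},s_k\}\ge s_k(1+\tau_+)$, with equality if $\tau\le0$. Multiplying (5.3) by $\rho s_k^2/\underline\lambda^2$ therefore gives

$$\zeta_k(v_k-v_{k+1})\le\rho(v_{k+1}-v_k)^2+\varphi_k-\varphi_{k+1}. \tag{5.4}$$

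The left side of (5.2) equals $\zeta_Nv_N-\zeta_iv_{i+1}+\sum_{k=i+1}^{N-1}\zeta_k(v_k-v_{k+1})$. By (5.4) it is at most

$$(\zeta_Nv_N-\varphi_N)-\zeta_iv_{i+1}+\varphi_{i+1}+\rho\sum_{k=i+2}^N(v_k-v_{k-1})^2 .$$

The first term is at most $v_N^2$ if $v_N\ge0$, and at most $\rho v_N^2/3$ otherwise. Next, $-\zeta_iv_{i+1}\le\zeta_is_i/\lambda_{i+1}\le\rho v_i^2$. Finally,

$$\varphi_{i+1}\le\rho v_{i+1}^2/3\le\rho\big[(v_{i+1}-v_i)^2+v_i^2/2\big].$$

Adding these bounds proves (5.2). □

**Theorem 5.3.** *Assume $\mathcal A$, $\mathcal B$ and $\mathcal C$. Let $D$ be facewise, and suppose that*

$$S-\bar\lambda^2M^TM-(\rho-1)(Q-S)\succ0. \tag{5.5}$$

*Then $\operatorname{res}_N\le CRN^{-1/2}$ for all $N\ge1$, and $\operatorname{res}_N=o(N^{-1/2})$.*

*Proof.* Put $v^k=\Delta u^k/\lambda_k$, $\zeta^k=\Xi^k/\lambda_k$ and $\mathcal E_k=\|v^k\|_{G_k}^2+\|r^k\|^2$. For $k\ge2$, monotonicity gives $\langle\Delta g^k,v^k\rangle\ge0$. By (3.2),

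$$2\langle\Delta y^k,Mv^k\rangle=2\langle r^k,\Delta r^k\rangle=\|r^k\|^2-\|r^{k-1}\|^2+\lambda_k^2\|Mv^k\|^2 .$$

Substituting (5.1) into the monotonicity inequality, we obtain

$$\|v^k\|_{G_k}^2+\|v^k\|_Q^2-2\langle v^{k-1},v^k\rangle_{G_{k-1}}+\|r^k\|^2-\|r^{k-1}\|^2\le2\langle\Delta\zeta^k+\Delta e^k,v^k\rangle .$$

Since $Q\succeq G_{k-1}$, it follows that

$$\mathcal E_k-\mathcal E_{k-1}+\|\Delta v^k\|_{G_{k-1}}^2\le2\langle\Delta\zeta^k+\Delta e^k,v^k\rangle. \tag{5.6}$$

Fix $1\le i<N$. The sums in the next two displays run over $i<k\le N$. For each $j$, apply Lemma 5.2 to $s_k=s_j(u^k)$, $v_k=\langle E_j,v^k\rangle$ and $\zeta_k=\xi_j(u^k,u^{k-1})/(\beta_j\lambda_k)$. Multiply by $2\beta_j$ and add over $j$. By (2.3),

$$2\sum\langle\Delta\zeta^k,v^k\rangle\le\rho\Big[\sum\|\Delta v^k\|_{Q-S}^2+\|v^N\|_{Q-S}^2+\tfrac32\|v^i\|_{Q-S}^2\Big].$$

For the errors, summation by parts gives

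$$\sum\langle\Delta e^k,v^k\rangle=\langle e^N,v^N\rangle-\langle e^i,v^i\rangle-\sum\langle e^{k-1},\Delta v^k\rangle .$$

Each matrix $G_k-\rho(Q-S)$ dominates the positive definite matrix in (5.5). So, after summing (5.6), Young's inequality absorbs all terms in $v^N$ and $\Delta v^k$ into the left side. Since $\Delta w^k=\lambda_k(v^k,r^k)$, the result is

$$\|\Delta w^N\|^2\le C\Big(\|\Delta w^i\|^2+\sum_{k=i}^N\|e^k\|^2\Big).$$

This also holds for $i=N$. Average over $N/2\le i\le N$, and use $\|e^k\|\le2R/N$ for $k\ge N/2$:

$$N\|\Delta w^N\|^2\le C\sum_{k\ge N/2}\big(\|\Delta w^k\|^2+R\|e^k\|\big).$$

By (4.2) and $(\mathcal B_2)$, the right side is at most $CR^2$ and tends to zero. Lemma 5.1 completes the proof. □

**Remark 5.4.** The exponent $1/2$ is optimal, by the standard rotation example (cf. [14]). Take $U=\mathbb R^2$, $M=0$, $b=0$, $D(u,a)=\frac12\|u-a\|^2$, $\lambda_k=1$ and $e^k=0$. For $T(x,z)=N^{-1/2}(-z,x)$ we get

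$$\operatorname{res}_N=N^{-1/2}(1+1/N)^{-N/2}\|u^0\|\ge\|u^0\|/\sqrt{3N}.$$

When $D$ is not facewise, we work with (2.2) alone and compare all pairs of iterates. The interpretation of such a recursion as a random walk comes from the study of Krasnosel'skiĭ–Mann iterations [7, 13], and the weights for unequal steps are those of Kobayashi [16]. Our iteration map is not assumed to be nonexpansive, so we run the recursion on a power of the distances. We use the two-point inequality of Bonami [6]:

$$a^2+(q-1)h^2\le\big(\tfrac12|a+h|^q+\tfrac12|a-h|^q\big)^{2/q}\qquad(a,h\in\mathbb R,\ 1\le q\le2).$$

**Theorem 5.5.** *Assume $\mathcal A$, $\mathcal B$ and $\mathcal C$, and let $N\ge2$.*

(i) *If*
$$(\bar\lambda^2+\nu)M^TM\preceq S,\qquad\text{where }\ \nu=4(\bar\lambda^2-\underline\lambda^2)^2/\underline\lambda^2, \tag{5.7}$$
*then $\operatorname{res}_N\le CRN^{-1/4}$.*

(ii) *Suppose that $\lambda_k\equiv\bar\lambda$. Let $\theta\in(0,1]$ satisfy $S-\bar\lambda^2M^TM\succeq\theta(Q-\bar\lambda^2M^TM)$; such a $\theta$ exists by $(\mathcal B_1)$. Then $\operatorname{res}_N\le CRN^{-1/(4-2\theta)}$.*

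*Proof.* Set $\theta=0$ in case (i). In both cases let

$$q=2-\theta,\qquad G=\operatorname{diag}(Q-\bar\lambda^2M^TM,\,I),\qquad\omega_k=(\bar\lambda^2-\lambda_k^2)/\lambda_k .$$

*An inequality for pairs.* Let $N/2\le l<k\le N$, and put $v=\omega_kM\Delta u^k-\omega_lM\Delta u^l$. Subtract (5.1) at $l$ from (5.1) at $k$, and take the inner product with $u^k-u^l$. Monotonicity, (2.2) and (3.2) give

$$2\Big\langle\frac{\Delta w^k}{\lambda_k}-\frac{\Delta w^l}{\lambda_l},w^k-w^l\Big\rangle_G\le\sum_{i=k,l}\frac{\|\Delta u^i\|_{Q-S}^2}{\lambda_i}+2\|v\|\,\|r^k-r^l\|+2\langle e^k-e^l,u^k-u^l\rangle. \tag{5.8}$$

We claim that the first two terms on the right add up to at most $(1-\theta)\sum_{i=k,l}\|\Delta w^i\|_G^2/\lambda_i$. In case (ii) this holds because $v=0$ and $Q-S\preceq(1-\theta)(Q-\bar\lambda^2M^TM)$. In case (i) it follows from (5.7) and

$$2\|v\|\,\|r^k-r^l\|\le\sum_{i=k,l}\lambda_i\|r^i\|^2+\frac2{\underline\lambda}\|v\|^2\le\sum_{i=k,l}\frac{\|\Delta y^i\|^2+\nu\|M\Delta u^i\|^2}{\lambda_i}.$$

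Write $\delta_{k,l}=\|w^k-w^l\|_G$, which is at most $CR$, and $\pi=\lambda_l/(\lambda_k+\lambda_l)$. Multiply (5.8) by $\lambda_k\lambda_l/(\lambda_k+\lambda_l)$ and expand the squares. With $\eta=CR/N$ we obtain

$$\delta_{k,l}^2-\eta\,\delta_{k,l}\le\pi\big(\delta_{k-1,l}^2-\theta\|\Delta w^k\|_G^2\big)+(1-\pi)\big(\delta_{k,l-1}^2-\theta\|\Delta w^l\|_G^2\big). \tag{5.9}$$

The right side is at most $Y^2$, where $Y=(\pi\delta_{k-1,l}^q+(1-\pi)\delta_{k,l-1}^q)^{1/q}$. This is immediate in case (i). In case (ii) we have $\pi=\frac12$; write $\delta_{k-1,l}=a+h$ and $\delta_{k,l-1}=a-h$. The triangle inequality gives $2|h|\le\|\Delta w^k\|_G+\|\Delta w^l\|_G$. So the right side of (5.9) is at most $a^2+(1-\theta)h^2$, and the two-point inequality applies.

It follows that $\delta_{k,l}\le Y+\eta$. Hence $\delta_{k,l}^q\le Y^q+q\delta_{k,l}^{q-1}\eta$, and so

$$\delta_{k,l}^q\le\pi\,\delta_{k-1,l}^q+(1-\pi)\,\delta_{k,l-1}^q+CR^q/N. \tag{5.10}$$

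*The random walk.* Start at $(N,N-1)$. From $(k,l)$, move to $(k-1,l)$ with probability $\pi$ and to $(k,l-1)$ otherwise. The walk is absorbed when $k=l$, and there $\delta_{k,l}=0$. Let $P_i$ be the probability that it is not absorbed after $i$ moves. Inequality (5.10) applies to each of the first $n=\lfloor N/2\rfloor$ moves. Therefore

$$\|\Delta w^N\|_G^q\le CR^q\Big(P_n+\frac1N\sum_{i=0}^{n-1}P_i\Big). \tag{5.11}$$

Along the walk, $Z=\lambda_{l+1}+\dots+\lambda_k$ is a nonnegative martingale that starts at $\lambda_N$. Before absorption, its increments are bounded by $\bar\lambda$ and have conditional variance $\lambda_k\lambda_l\ge\underline\lambda^2$.

Fix $1\le i\le n$ and put $L=\underline\lambda\sqrt i$. Let $\tau$ be the minimum of $i$ and the first time at which $Z=0$ or $Z\ge L$. Optional stopping gives

$$\mathbb P(Z_\tau\ge L)\le\bar\lambda/L,\qquad\underline\lambda^2\,\mathbb E\tau\le\mathbb EZ_\tau^2\le(L+\bar\lambda)\bar\lambda .$$

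Hence $P_i\le\mathbb P(Z_\tau\ge L)+\mathbb E\tau/i\le3\rho^2/\sqrt i$. Now (5.11) yields $\|\Delta w^N\|\le CRN^{-1/(2q)}$, and Lemma 5.1 finishes the proof. □

**Remark 5.6.** Increasing $\mu$ and $\mu'$ adds the same matrix to $Q$ and to $S$. So, for any given $\underline\lambda$ and $\bar\lambda$, conditions (5.5) and (5.7) hold once $\mu$ and $\mu'$ are large enough. The steps may then vary arbitrarily in $[\underline\lambda,\bar\lambda]$.

**Corollary 5.7.** *Assume $\mathcal A$, $\mathcal B$ and $\mathcal C$, and suppose that $\{\lambda_k\}$ converges. Then $\operatorname{res}_k=O(k^{-1/4})$. If $D$ is facewise, then $\operatorname{res}_k=o(k^{-1/2})$.*

*Proof.* Regard a late iterate as the starting point. The bounds $\underline\lambda$ and $\bar\lambda$ can then be taken arbitrarily close to the limit of the steps. The strict inequality in $(\mathcal B_1)$ gives (5.5) and (5.7). □

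## 6. Sharpness of the exponent 1/4

We construct proximal distances for which the exact method is slow. Let $\Gamma_r(s)=\exp(-s^2/(2r^2))$. By a *mixture* we mean an average of the functions $\Gamma_r$ over a probability measure with compact support in $(0,\infty)$. A mixture is even and positive definite, and it decays rapidly together with all its derivatives. Put

$$\mathcal L_\alpha f(s)=f''(s)-\tfrac s2f'(s)+\alpha f(s).$$

Call $(\alpha,\gamma)\in(0,1)^2$ *admissible* if $\inf_s\mathcal L_\alpha f(s)>\gamma f''(0)$ for some $f=1-\Gamma$ with $\Gamma$ a mixture.

**Lemma 6.1.** (i) *For every $\gamma\in(0,1)$, some pair $(\alpha,\gamma)$ is admissible.* (ii) *For every $\alpha\in(\frac12,1)$, some pair $(\alpha,\gamma)$ is admissible.*

*Proof.* (i) For $f=1-\Gamma_r$ and $t=s^2/(2r^2)$,

$$\mathcal L_1f-\gamma f''(0)=r^{-2}\big[(1-2t)e^{-t}-\gamma\big]+\big[1-(1+t)e^{-t}\big].$$

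The first bracket is bounded, and it exceeds $(1-\gamma)/2$ near $t=0$. The second vanishes at $0$ and is strictly increasing. So the infimum is positive for large $r$. Since $f$ is bounded, the infimum stays positive for $\alpha<1$ close to $1$.

(ii) For $r<1$ let $F=\int_r^{1/r}(1-\Gamma_t)\,dt$. This is a positive multiple of $1-\Gamma$ for a mixture $\Gamma$. We have $\partial_s^2(1-\Gamma_t)=-\partial_t(\Gamma_t/t)$ and $s\,\partial_s\Gamma_t=-t\,\partial_t\Gamma_t$. Hence

$$F''=r^{-1}\Gamma_r-r\Gamma_{1/r},\qquad F-sF'=\big[t(1-\Gamma_t)\big]_{t=r}^{t=1/r}\ge-r .$$

It follows that $\mathcal L_\alpha F\ge r^{-1}\Gamma_r+(\alpha-\frac12)F-\frac32r$.

Let $L=1+6/(\alpha-\frac12)$, and choose $r$ so small that $Lr\le1/r$ and $2r^2\le\exp(-L^2/2)$. If $|s|\le Lr$, then $r^{-1}\Gamma_r(s)\ge2r$. If $|s|\ge Lr$, then $F(s)\ge(L-1)r/3$, so $(\alpha-\frac12)F(s)\ge2r$. In both cases $\mathcal L_\alpha F\ge r/2$, and any small enough $\gamma$ works. □

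**Lemma 6.2.** *Let $(\alpha,\gamma)$ be admissible. There are $\sigma\in(0,1-\gamma)$, constants $L$ and $m_0$, vectors $X_m,V_m$ in a Hilbert space and numbers $\epsilon_m>0$ $(m\ge1)$ with the following properties, where $\delta_m=X_m-X_{m+1}$ and $g_m=\epsilon_mV_m-\delta_m$.*

(a) *$\|X_m\|=m^{\alpha/2}$, $\|V_m\|=O(m^{-\alpha/2})$, $\|\delta_m\|^2\asymp m^{\alpha-1}$ and $\epsilon_m/\|\delta_m\|^2\to\sigma/2$.*

(b) *$\langle V_m,X_m\rangle=1$, $\langle V_m,X_n\rangle>0$ and $|\langle\delta_m,X_n\rangle|<L\sqrt m\,\|\delta_m\|^2$ for all $m,n$.*

(c) *$\langle g_m,X_m\rangle>0$ and $\langle g_m-g_n,X_m-X_n\rangle>0$ for all distinct $m,n\ge m_0$.*

*Proof.* *Choice of the kernel.* Take $f=1-\Gamma$ as in the definition of admissibility. Choose $0<\sigma_1<\sigma<1-\gamma$ with $\mathcal L_\alpha f\ge(1-\sigma_1)f''(0)$. The function $\mathcal L_\alpha f-f''(0)$ is smooth and even, and it vanishes at $0$. So it is at least $-\sigma_1f''(0)\min\{C_1s^2,1\}$ for some $C_1>0$.

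Fix $\sigma_2\in(\sigma_1,\sigma)$. By concavity of $t\mapsto1-e^{-t}$, for small $r$ we have $\sigma(1-\Gamma_r(s))\ge\sigma_2\min\{C_1s^2,1\}$. Consequently, for some $\varepsilon>0$,

$$\Lambda(s):=\mathcal L_\alpha f(s)-f''(0)+\sigma f''(0)(1-\Gamma_r(s))\ge\varepsilon\min\{s^2,1\}. \tag{6.1}$$

Now replace $\Gamma$ by $(1-\kappa^2)\Gamma+\kappa^2\Gamma_r$, and change $f$ accordingly. This changes $\Lambda$ by $O(\kappa^2)\min\{s^2,1\}$. So for small $\kappa>0$, inequality (6.1) persists with a smaller $\varepsilon$.

*The vectors.* Let $Z_1(s)$ and $Z_2(s)$ be families of vectors whose Gram kernels are the original mixture and $\Gamma_r$, respectively. In the direct sum of their spaces put

$$Z=(\sqrt{1-\kappa^2}\,Z_1,\ \kappa Z_2),\qquad V=(0,\ Z_2/\kappa).$$

Then $\langle Z(s),Z(s')\rangle=\Gamma(s-s')$ and $\langle V(s),Z(s')\rangle=\Gamma_r(s-s')$. For real $m\ge1$ define

$$X_m=m^{\alpha/2}Z(2\sqrt m),\qquad V_m=m^{-\alpha/2}V(2\sqrt m),\qquad\epsilon_m=\tfrac\sigma2f''(0)\,m^{\alpha-1}.$$

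Write $s=2\sqrt m-2\sqrt n$ and $h_m=2\sqrt{m+1}-2\sqrt m=m^{-1/2}+O(m^{-3/2})$. Then

$$\|\delta_m\|^2=\big((m+1)^{\alpha/2}-m^{\alpha/2}\big)^2+2(m^2+m)^{\alpha/2}f(h_m)=m^{\alpha-1}(f''(0)+o(1)).$$

This gives (a). The first two claims of (b) are clear. For the third, note that $\sqrt n\le\sqrt m\,(1+|s|)$. Hence, uniformly in $n$,

$$\partial_m\langle X_m,X_n\rangle=(mn)^{\alpha/2}\Big[\frac\alpha{2m}\Gamma(s)+\frac{\Gamma'(s)}{\sqrt m}\Big]=O(m^{\alpha-1/2}).$$

Integrating over $[m,m+1]$ proves the claim.

*Proof of (c).* We have $\Lambda(\infty)=\alpha-(1-\sigma)f''(0)\ge\varepsilon$, and

$$2\langle g_m,X_m\rangle=(m+1)^\alpha-m^\alpha-\|\delta_m\|^2+2\epsilon_m=m^{\alpha-1}(\Lambda(\infty)+o(1)). \tag{6.2}$$

This is positive for large $m$. Let $F(m,n)=\langle g_m-g_n,X_m-X_n\rangle$ and suppose $m>n$. Then $F=\langle g_m,X_m\rangle+\langle g_n,X_n\rangle-\Sigma$, where

$$\Sigma=(mn)^{\alpha/2}\Big[\big(1+\tfrac1m\big)^{\frac\alpha2}\Gamma(s+h_m)+\big(1+\tfrac1n\big)^{\frac\alpha2}\Gamma(s-h_n)-2\Gamma(s)+\tfrac{\sigma f''(0)}2\big(\tfrac1m+\tfrac1n\big)\Gamma_r(s)\Big].$$

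If $s>m^{1/4}$, rapid decay gives $\Sigma=o(m^{\alpha-1})$. By (6.2), $F>0$ when $n$ is large.

If $s\le m^{1/4}$, then $n/m\to1$ uniformly, and $h_m-h_n=-s/(2\sqrt{mn})+O(m^{-3/2})$. Taylor's formula gives, uniformly in $s$,

$$\Sigma=m^{\alpha-1}\big[\Gamma''-\tfrac s2\Gamma'+\alpha\Gamma+\sigma f''(0)\Gamma_r+o(1)\big]=m^{\alpha-1}\big[\Lambda(\infty)-\Lambda(s)+o(1)\big].$$

Thus

$$F(m,n)=m^{\alpha-1}(\Lambda(s)+o(1)). \tag{6.3}$$

By (6.1), this settles the range $1\le s\le m^{1/4}$.

For $0<s\le1$ put $t=m^{-1/2}$. Then $n/m=(1-ts/2)^2$, and $1/m$, $1/n$, $h_m$, $h_n$ are smooth functions of $(t,s)\in[0,\frac12]\times[0,1]$. So $\Psi(t,s)=m^{-\alpha}F(m,n)$ is smooth on this rectangle. It vanishes to second order at $t=0$, by (6.3). It also vanishes to second order at $s=0$, because $F$ is smooth, symmetric and zero on the diagonal.

By Taylor's formula with integral remainder, $\Psi=t^2s^2\tilde\Psi$ with $\tilde\Psi$ continuous. By (6.3) and (6.1), $\tilde\Psi(0,s)=\Lambda(s)/s^2\ge\varepsilon$. Uniform continuity now gives $F>0$ for $0<s\le1$ and all large $m$. □

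**Theorem 6.3.** *Let $(\alpha,\gamma)$ be admissible. There is $c_1>0$ such that, for every $N\ge1$, some instance satisfying $\mathcal A$, $\mathcal B$ and $\mathcal C$ has*

$$\operatorname{res}_N\ge c_1\|w^0-w^*\|\,N^{-\alpha/2}>0 .$$

*In this instance $U$ is an open polyhedron whose dimension depends on $N$, and $M=0$, $b=0$, $Q=I$, $S=\gamma I$, $\lambda_k=1$, $e^k=0$.*

*Consequently, the supremum of the dimension-free exponents valid for all instances with these values of $M,b,Q,S,\lambda_k,e^k$ lies in $[1/(4-2\gamma),\,1/2)$ for each $\gamma\in(0,1)$. It tends to $1/4$ as $\gamma\to0$.*

*Proof.* The $z$-block plays no role. Take $\mathsf K=\mathbb R$, with the Euclidean distance, the zero operator and $z^0=0$, and omit it from the notation. Take also $y^0=y^*=0$. We use the objects of Lemma 6.2, and put $W_m=\delta_m/\|\delta_m\|^2$.

*The domain.* The integer $m_0$ will be enlarged below, independently of $N$. Let $m$ range over the integers $m_0\le m<m_0+N$. In the span of the corresponding vectors $X_m,X_{m+1},V_m$, define

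$$U=\{u:\ \langle V_m,u\rangle>0\ \text{ and }\ |\langle W_m,u\rangle|<L\sqrt m\ \text{ for all these }m\}.$$

Write this set as $\{u:s_j(u)>0\ \forall j\}$, with $s_j$ affine. By (b), it contains $X_{m_0},\dots,X_{m_0+N}$, and $0\in\bar U$.

*Local perturbations.* Fix $\sigma'\in(\sigma,1-\gamma)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, with $\chi(0)=1$. Put $\bar\chi(t)=\int_0^t\chi$. For $\tau\in(0,1)$ define

$$\psi_m(u)=-\frac{\epsilon_m\tau^2}{\sqrt m}\,\chi(t_1)\,\bar\chi(t_2),\qquad t_1=\frac{\langle W_m,u-X_m\rangle}\tau,\quad t_2=\frac{\sqrt m\,\langle V_m,u-X_m\rangle}{\tau^2}.$$

Its gradient is

$$\nabla\psi_m(u)=-\epsilon_m\Big[\chi(t_1)\chi(t_2)V_m+\frac\tau{\sqrt m}\chi'(t_1)\bar\chi(t_2)W_m\Big].$$

In particular $\nabla\psi_m(X_m)=-\epsilon_mV_m$.

Where $\chi(t_2)\ne0$ we have $\langle V_m,u\rangle\le1+\tau^2$. So, for $u\in U$ and $c\in\bar U$,

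$$\langle c-u,\nabla\psi_m(u)\rangle\le\epsilon_m\big(1+\tau^2+2L\tau\|\chi'\|_\infty\big).$$

On the support of $\psi_m$ we have $\langle W_m,u-X_{m+1}\rangle\ge1-\tau$, and therefore $\|u-X_{m+1}\|\ge(1-\tau)\|\delta_m\|$. By (a), for fixed $\tau$ we also have $\|\nabla^2\psi_m\|=O(\epsilon_mm^{-1/2}m^{1-\alpha})=O(m^{-1/2})$. Choose first $\tau$ small and then $m_0$ large. We obtain

$$\langle c-u,\nabla\psi_m(u)\rangle\le\tfrac{\sigma'}2\|u-X_{m+1}\|^2,\qquad\|\nabla^2\psi_m\|\le\tfrac14 . \tag{6.4}$$

*The distance.* Put $\psi(\cdot,a)=\psi_m$ if $a=X_{m+1}$, and $\psi(\cdot,a)=0$ for all other $a$. This is well defined because the $X_m$ have distinct norms. For $u,a\in U$ let

$$D(u,a)=\tfrac12\|u-a\|^2+\psi(u,a)+\beta\sum_j\Big[\ell(s_j(u),s_j(a))-\tfrac12(s_j(u)-s_j(a))^2\Big],$$

and let $D=+\infty$ elsewhere. Choose $\beta>0$ with $2\beta\sum_j\|E_j\|^2\le\min\{1-\gamma-\sigma',\frac14\}$.

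The function $D(\cdot,a)$ is smooth and $\frac12$-strongly convex on $U$. It vanishes with its gradient at $a$, and it tends to $+\infty$ at the boundary. By (6.4) and (2.4), it satisfies (2.2) with $Q=I$ and $S=\gamma I$.

It also has the form required in Section 2. Indeed, for $\mu=\gamma/4$, the function $D(u,a)-\frac\mu2\|u-a\|^2$ is a proximal distance. It induces $\frac{1-\mu}2\|c-a\|^2$ with constant $(\gamma-\mu)/(1-\mu)$.

*The operator.* Let $\tilde g_m=-\nabla_1D(X_m,X_{m+1})$, so that $\tilde g_m\to g_m$ as $\beta\to0$. The finitely many inequalities in (c) are strict. Hence, for small $\beta$, the pairs $(X_m,\tilde g_m)$ together with $(0,0)$ form a monotone set. Let $T$ be a maximal monotone extension of this set.

Then $w^*=0$ solves (1.1), and $(\mathcal A_2)$ holds. By Proposition 3.2, the run started at $u^0=X_{m_0+N}$ satisfies $u^k=X_{m_0+N-k}$ for $k\le N$, and $g^N=\tilde g_{m_0}$.

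*The residual.* Let $c=P_{\bar U}(u^N-g^N)$. Since $0\in\bar U$, the projection inequality gives $\langle g^N,c\rangle\le\langle u^N-c,c\rangle$. Therefore

$$\langle g^N,u^N\rangle\le\langle g^N+c,u^N-c\rangle\le\|g^N+u^N\|\operatorname{res}_N .$$

For small $\beta$ this yields

$$\operatorname{res}_N\ge\frac{\langle g_{m_0},X_{m_0}\rangle}{2\|g_{m_0}+X_{m_0}\|}>0,$$

and this bound does not depend on $N$. Since $\|w^0-w^*\|=(m_0+N)^{\alpha/2}$, the lower bound follows.

Finally, a pair remains admissible when $\gamma$ decreases. The last assertions therefore follow from Lemma 6.1 and from Theorem 5.5(ii) with $\theta=\gamma$. □

## 7. Concluding remarks

– Under Assumptions $\mathcal A$, $\mathcal B$, $\mathcal C$ and the stated step conditions, the optimal dimension-free last-iterate exponent of PDAPD is $1/2$ over facewise distances. Over all distances with a quadratic induced distance it is $1/4$.

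– Theorem 4.3 allows nonquadratic induced distances, but we prove no rate for them.

– For a fixed $\gamma\in(0,1)$, Theorem 6.3 does not identify the exact exponent. Its examples grow in dimension with $N$, so faster rates in a fixed dimension are not excluded.

– We do not know whether (5.5) and (5.7) can be dropped for steps that do not converge.
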